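\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\that}{\widehat{t}}

\title{CUSUM Rules Form an Asymptotically Complete Class\\ for Online Detection of a Gaussian Mean Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online detection of a change between two unknown means, for independent Gaussian vectors with known covariance $\sigma^2I_p$. Power is taken in the worst case over the initial mean and over a given class of jumps, which may be any set closed under scaling up. We prove that every stopping rule with false alarm probability $\alpha$ is matched by a rule that inspects one CUSUM statistic at a time. The CUSUM rule raises false alarms stochastically later. For all change times, jump sizes and deadlines at once, it loses at most $\delta$ in power when the jump is multiplied by $1+\delta$. Here $\delta=O\{\log\log(1/\alpha)/\log(1/\alpha)\}$ as $\alpha\to0$, uniformly in the dimension and the class. The same argument identifies the optimal probability of detection by a deadline, up to explicit errors and outside a thin set of change times. In dimension one and for fixed $\alpha$, we find the exact optimal limiting power along every scaling in which the change time $\Delta$ diverges. In particular, the phase transition for a jump $\kappa$ is at $\Delta\kappa^2/\sigma^2=2\log\log\Delta$. This disproves a conjecture of Yu, Madrid Padilla, Wang and Rinaldo.
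\end{abstract}

\section{Introduction}

Consider a stream of observations whose mean changes at an unknown time, from one unknown value to another. A monitoring procedure should keep false alarms rare and react quickly. It cannot be quickest everywhere: it may favour early or late changes, and large or small jumps.

\citet{yu} studied the univariate problem with the pre-change sample size $\Delta$, the jump $\kappa$, the noise level $\sigma$ and the false alarm probability $\alpha$ all allowed to vary. They showed that a CUSUM scan has delay of order at most $\sigma^2\kappa^{-2}\log(\Delta/\alpha)$ when
\begin{equation}\label{eq-conj}
\Delta\kappa^2\sigma^{-2}\gtrsim\log(\Delta/\alpha).
\end{equation}
They conjectured that every online procedure needs \eqref{eq-conj} to reach power $1-\alpha$, and they proposed high-dimensional problems for future study. Behind the conjecture lies a more basic question: can an arbitrary stopping rule do anything that a CUSUM scan cannot? We show that, up to an explicit remainder, it cannot. The setting is as follows.

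\begin{assumption}\label{a1}
We observe $X_l=f_l+\sigma\xi_l\in\RR^p$, $l\ge1$, where the $f_l$ are unknown, $\sigma>0$ is known, and the $\xi_l$ are independent $N(0,I_p)$ vectors.
\end{assumption}

Fix a nonempty set $\cC\subset\RR^p\setminus\{0\}$ such that $\lambda\cC\subset\cC$ for every $\lambda\ge1$. It represents the jumps of size at least one. The basic example is the \emph{Euclidean class} $\{x:\|x\|_2\ge1\}$, and by the \emph{univariate model} we mean this class with $p=1$. Other examples are obtained by requiring $x$ to be sparse, monotone or a matrix of low rank, or by changing the norm.

\begin{assumption}\label{a2}
For some integer $\Delta\ge1$ and some $\kappa>0$,
\[
f_1=\cdots=f_\Delta,\qquad f_{\Delta+1}=f_{\Delta+2}=\cdots,\qquad f_{\Delta+1}-f_\Delta\in\kappa\cC .
\]
\end{assumption}

We write $\PP_\infty$ for any law with constant mean and $\PP_0$ for the law with mean zero. A \emph{procedure} is a possibly randomized stopping time $T$, and $\cD(\alpha)$ is the set of procedures with $\PP_\infty(T<\infty)\le\alpha$ for every constant mean. For a deadline $t\in(\Delta,\infty]$, let
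\[
\pi_T(\Delta,\kappa,t)=\inf\PP(T\le t),\qquad \pi^\circ_T(\Delta,\kappa,t)=\inf\PP(\Delta<T\le t).
\]
The infima are over all means allowed by Assumption~\ref{a2}, and ``$T\le\infty$'' stands for $T<\infty$. On $\cD(\alpha)$ the two quantities differ by at most $\alpha$. As $t$ varies, they describe the whole distribution of the delay.

Our results are expressed through
\begin{equation}\label{eq-DL}
h_{s,t}=\frac{s(t-s)}{t},\qquad L_{s,t}=\log\frac{s\log(es)}{\alpha\,h_{s,t}},\qquad D=\frac{\kappa}{\sigma}h_{\Delta,t}^{1/2},\qquad L=L_{\Delta,t},
\end{equation}
where $h_{s,\infty}=s$, and through the remainder $r(x)=\log(x+3)/(x+3)$, with $r(\infty)=0$. We also need the best power of a test based on a single Gaussian vector. With $\xi\sim N(0,I_p)$, put
\[
\beta(z,x)=\sup\Big\{\inf_{\theta\in z\cC}\EE\psi(\theta+\xi):\ \psi:\RR^p\to[0,1],\ \EE\psi(\xi)\le e^{-x}\Big\}.
\]
Throughout, $C$ denotes an absolute constant whose value may change from line to line. It never depends on $p$ or $\cC$.

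Under Assumption~\ref{a1}, our results are the following.
\begin{itemize}
\item \emph{A complete class theorem.} For every $T\in\cD(\alpha)$ there is one CUSUM rule $\that\in\cD(\alpha)$ with
\[
\pi_{\that}(\Delta,(1+\delta)\kappa,t)\ge\pi_T(\Delta,\kappa,t)-\delta\quad\text{for all }\Delta<t<\infty,\ \kappa>0,
\]
where $\delta=Cr\{\log(1/\alpha)\}$ (Theorem~\ref{thm-complete}). No change time is excluded, and no signal-to-noise condition is needed.
\item \emph{The optimal power at every deadline.} One CUSUM rule attains $\beta(D,L)$, up to errors $Cr(L)$ in the power and in the relative size of the jump (Theorem~\ref{thm-upper}). Along any choice of deadlines, no procedure does better outside a thin set of change times, up to the same errors and an additive $\alpha$ (Theorem~\ref{thm-lower}).
\item \emph{The phase transition.} In the univariate model with $\alpha$ fixed, the optimal limiting power along any scaling with $\Delta\to\infty$ is determined exactly by an almost sure limit of the CUSUM process (Theorem~\ref{thm-scaling}). If $\Delta^{1/2}\kappa/\sigma=(2\log\log\Delta)^{1/2}+c$, the optimal limiting probability of an alarm after the change is $\Phi(c)$, where $\Phi$ is the standard normal distribution function. Condition \eqref{eq-conj} is also unnecessary for sub-Gaussian noise (Proposition~\ref{prop-subg}).
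\item \emph{Multiple change points.} Every method that reports intervals of significance at level $\alpha$, even offline, is matched in worst-case local power by an online CUSUM scan, with the same $\delta$ (Theorem~\ref{thm-multi}).
\end{itemize}

Section~\ref{sec-upper} presents the CUSUM rules and their guarantees. Section~\ref{sec-multi} treats multiple change points, Section~\ref{sec-opt} contains the lower bounds and the phase transition, and Section~\ref{sec-disc} discusses limitations. The proofs are in the appendices.

\subsection{Relevant literature}

When the laws before and after the change are known, the rule of \citet{page} is optimal for a worst-case expected delay under an average run length constraint \citep{lorden,moustakides}. \citet{lai} developed general change-of-measure lower bounds. An unknown initial mean was considered by \citet{pollak}, and finite-sample guarantees for it were given by \citet{maillard} and \citet{yu}. The upper and lower bounds of \citet{yu} differ by a term in $\log\Delta$.

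Recent work has narrowed this gap. \citet{bastian} show that, for a fixed jump, the order $\log(\Delta/\alpha)$ cannot be improved uniformly in $\Delta$. \citet{saha} obtain first-order delays for fixed pairs of unknown laws and late changes, a lower bound that is uniform over a horizon, and an impossibility result for early changes. In high dimensions, \citet{chen} give a multiscale procedure, and \citet{moen} turns fixed-sample tests into online procedures whose delays for mean changes are optimal up to logarithmic factors. These papers compare a particular procedure with a particular benchmark. Theorem~\ref{thm-complete} instead matches the entire worst-case power function of an arbitrary competitor, and we know of no earlier result of this kind for the problem. The classical complete class theorem of \citet{birnbaum} concerns fixed-sample tests and leads to general convex acceptance regions.

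Offline, \citet{verzelen} found the sharp $\sqrt{2\log\log n}$ detection threshold for a single change, and \citet{liu} found its high-dimensional counterparts. The form of $L_{s,t}$ goes back to the increment laws of \citet{csorgo} and the multiscale calibration of \citet{dumbgen}. Limiting powers of the form $\alpha+(1-\alpha)\Phi(c)$ are familiar from the detection of one among many orthogonal signals \citep{ingster}.

Our proof first conditions the competitor's decision on a single CUSUM statistic, as in the Rao--Blackwell theorem. It then counts the statistics that can influence this decision. The count is a second moment argument in the style of the Hal\'asz--Montgomery large values method \citep{montgomery}. It is made free of the dimension by the hypercontractive inequality of \citet{nelson}, in the form known as small-set expansion \citep{odonnell}. Allowing a thin exceptional set in a lower bound follows \citet{rissanen}.

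\section{Detection delay and type I error controls}\label{sec-upper}

\begin{definition}[CUSUM statistic]
For integers $0\le a<s<t$, let
\[
\widehat D_{a,s,t}=\frac1\sigma\left\{\frac{(s-a)(t-s)}{t-a}\right\}^{1/2}\left(\frac1{t-s}\sum_{l=s+1}^tX_l-\frac1{s-a}\sum_{l=a+1}^sX_l\right)\in\RR^p,
\]
and write $\widehat D_{s,t}=\widehat D_{0,s,t}$.
\end{definition}

A \emph{CUSUM rule} is the output of Algorithm~\ref{alg} for some deterministic regions, with $\that=\infty$ if the algorithm never stops. The main procedure of \citet{yu} is the case $p=1$, $\cR_{s,t}=\{|x|>b_t\}$. We allow the threshold to depend on $s$ as well.

\begin{algorithm}[ht]
\caption{CUSUM rule}\label{alg}
\begin{algorithmic}
\Require Observations $\{X_t\}$ and Borel sets $\cR_{s,t}\subset\RR^p$, $1\le s<t$, possibly empty.
\For{$t=2,3,\ldots$}
\If{$\widehat D_{s,t}\in\cR_{s,t}$ for some $1\le s<t$}
\State \Return $\that=t$
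\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg}}

Our main result compares CUSUM rules with all other procedures.

\begin{theorem}\label{thm-complete}
Under Assumption~\ref{a1}, let $T$ be any procedure and put $F(t)=\PP_0(T\le t)$. There is a CUSUM rule $\that$ such that
\[
\PP_\infty(\that\le t)\le F(t)\qquad\text{for all }t,
\]
and, for all $1\le\Delta<t<\infty$ and $\kappa>0$,
\[
\pi_{\that}(\Delta,(1+\delta)\kappa,t)\ge\pi_T(\Delta,\kappa,t)-\delta,\qquad\delta=Cr\big[\log\{1/F(t)\}\big].
\]
Its nonempty regions are taken from a sequence $\{\cR_k\}$ that depends only on $\cC$. For the Euclidean class, the rule stops when $\|\widehat D_{s,t}\|_2>b_{s,t}$ for some $s$, with deterministic $b_{s,t}\in(0,\infty]$.
\end{theorem}

The competitor may be a Bayes rule, a mixture of likelihood ratios or a trained detector. However it distributes its sensitivity over change times, jump sizes and deadlines, the same profile can be obtained, up to $\delta$, by choosing thresholds. Moreover, the false alarm guarantee for $\that$ comes from a plain union bound. Combining the evidence for different candidate change points in any finer way therefore gains at most the remainder $\delta$.

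The next result gives a choice of regions that does not refer to a competitor. We show in Section~\ref{sec-opt} that it can be improved substantially only on a thin set of change times.

\begin{theorem}\label{thm-upper}
Under Assumption~\ref{a1}, for every $\alpha\in(0,1)$ there is a CUSUM rule $\that\in\cD(\alpha)$ such that, for all $1\le\Delta<t\le\infty$ and $\kappa>0$,
\[
\pi_{\that}(\Delta,(1+\delta)\kappa,t)\ge\beta(D,L)-\delta,\qquad\delta=Cr(L).
\]
\end{theorem}

Since $L\ge\log\{\log(e\Delta)/\alpha\}$, this remainder vanishes if either $\alpha\to0$ or $\Delta\to\infty$.

\subsection{Variations of Algorithm~\ref{alg}}

In dimension one the thresholds can be written down, and the noise need not be Gaussian or identically distributed.

\begin{proposition}\label{prop-subg}
Consider the univariate model, assuming only that the $\xi_l$ are independent with $\EE e^{x\xi_l}\le e^{x^2/2}$ for all $x\in\RR$. Let $\alpha\in(0,1)$, and let $\that$ be the CUSUM rule with
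\[
\cR_{s,t}=\{|x|>b_{s,t}\},\qquad b_{s,t}=\{2L_{s,t}+C_b\log(L_{s,t}+3)\}^{1/2},
\]
where $C_b$ is a sufficiently large absolute constant. Then $\PP_\infty(\that<\infty)\le\alpha$. Under Assumption~\ref{a2}, for every finite $t>\Delta$,
\[
\PP(\Delta<\that\le t)\ge1-\alpha-\exp\{-(D-b_{\Delta,t})_+^2/2\}.
\]
In particular, if $\alpha\le1/2$ and
\begin{equation}\label{eq-loglog}
\Delta\kappa^2\sigma^{-2}\ge C\log\{\log(e\Delta)/\alpha\},
\end{equation}
then the rule run at level $\alpha/2$ satisfies $\PP(\Delta<\that\le2\Delta)\ge1-\alpha$.
\end{proposition}

The Orlicz norm assumption of \citet{yu} implies this noise condition once $\sigma$ is multiplied by an absolute constant. Hence \eqref{eq-loglog} disproves their conjecture in its original setting. A threshold common to all $s$ has to accommodate the short windows, for which $L_{s,t}$ is about $\log t$. Weak changes are found by long windows, for which $L_{s,t}$ is only about $\log\log t$.

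The remainder in Theorem~\ref{thm-complete} is small only while $F(t)$ is small. For procedures calibrated by their average run length, $F(t)\to1$. They can be matched at all times if we also allow stopping without looking at the data.

\begin{proposition}\label{prop-clock}
Under Assumption~\ref{a1}, let $\epsilon\in(0,1/2)$ and $K=\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$, with $C$ sufficiently large. For every procedure $T$ there are a CUSUM rule $\that$ and a random time $U$, independent of the data, such that $S=\min(\that,U)$ satisfies $\PP_\infty(S\le t)\le\PP_0(T\le t)$ for all $t$, and
\[
\pi_S(\Delta,(1+\epsilon)\kappa,t)\ge\min\{\pi_T(\Delta,\kappa,t),\beta(D,K)\}-\epsilon
\]
for all $1\le\Delta<t<\infty$ and $\kappa>0$. In particular, $\EE_\infty(S)\ge\EE_0(T)$.
\end{proposition}

In the univariate model, $\beta(D,K)\ge1-\epsilon$ as soon as $D$ exceeds a constant depending only on $\epsilon$.

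\section{Multiple change points}\label{sec-multi}

Now let the sequence $\{f_l\}$ be arbitrary. An \emph{interval procedure} returns a random collection $\mathcal I$ of integer intervals, and claims that $f$ is not constant on any of them. Intervals of significance, as in \citet{fryzlewicz}, are an example. The procedure may use the entire data sequence, so offline methods are included.

For $0\le a<s<t<\infty$, define the local power
\[
\pi_{\mathcal I}(a,s,t,\kappa)=\inf\PP\{\text{some member of $\mathcal I$ is contained in }(a,t]\}.
\]
The infimum is over all $f$ that are constant on $(a,s]$ and on $(s,t]$, with $f_{s+1}-f_s\in\kappa\cC$. Outside $(a,t]$ there may be any number of changes.

An \emph{online CUSUM scan} reports $(a,t]$ at time $t$ whenever $\widehat D_{a,s,t}\in\cR_{a,s,t}$ for some $s$, where the regions $\cR_{a,s,t}$ are deterministic.

\begin{theorem}\label{thm-multi}
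Under Assumption~\ref{a1}, let $\alpha\in(0,1)$ and let $\mathcal I$ be any interval procedure with $\PP_0(\mathcal I\ne\emptyset)\le\alpha$. There is an online CUSUM scan $\widehat{\mathcal I}$ with the following properties.
\begin{itemize}
\item For every $f$, with probability at least $1-\alpha$, it never reports an interval on which $f$ is constant.
\item With $\delta=Cr\{\log(1/\alpha)\}$, for all $0\le a<s<t<\infty$ and $\kappa>0$,
\[
\pi_{\widehat{\mathcal I}}(a,s,t,(1+\delta)\kappa)\ge\pi_{\mathcal I}(a,s,t,\kappa)-\delta.
\]
\end{itemize}
\end{theorem}

The competitor has to be valid only when the mean is zero, whereas the scan is valid for every mean sequence over an infinite horizon. No minimal spacing is assumed.

\section{Optimality}\label{sec-opt}

\subsection{A lower bound on the detection delay}

A procedure can spend its whole false alarm probability on one pair $(\Delta,t)$, so a converse to Theorem~\ref{thm-upper} must allow some exceptions. The next result shows that there are few.

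\begin{theorem}\label{thm-lower}
Under Assumption~\ref{a1}, let $\alpha\in(0,1)$ and $T\in\cD(\alpha)$. For every $\Delta\ge1$, choose an arbitrary deadline $t(\Delta)\in(\Delta,\infty]$. There is a set $\mathcal E$ of positive integers with
\begin{equation}\label{eq-thin}
\sum_{\Delta\in\mathcal E}\frac1{\Delta\log(e\Delta)}\le\frac1{10}
\end{equation}
such that, for all $\Delta\notin\mathcal E$, $t=t(\Delta)$ and $\kappa>0$,
\[
\pi_T(\Delta,\kappa,t)\le\alpha+(1-\alpha)\beta\big((1+\delta)D,L\big)+\delta,\qquad\delta=Cr(L).
\]
\end{theorem}

The series in \eqref{eq-thin} diverges over all integers, and its sum over $[n,n^2]$ exceeds $1/3$ for every $n\ge2$. Each such range therefore contains a change time at which the bound holds. The additive $\alpha$ reflects the option of stopping blindly.

Theorems~\ref{thm-upper} and~\ref{thm-lower} reduce the online problem to a fixed-sample one, with the correct leading constant. Not knowing the initial mean replaces the sample size $t-\Delta$ by $\Delta(t-\Delta)/t$. Monitoring indefinitely replaces the level $\alpha$ by
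\[
e^{-L}=\alpha\,\frac{t-\Delta}{t\log(e\Delta)}.
\]
Neither adjustment depends on the dimension or on the class of jumps.

\subsection{The phase transition}

In the univariate model we can treat an arbitrary scaling exactly, with no exceptional set. Let $W_{s,t}$ be the value of $\widehat D_{s,t}$ when $f\equiv0$, and let $W_{s,\infty}=-s^{-1/2}\sum_{l\le s}\xi_l$.

\begin{theorem}\label{thm-scaling}
Consider the univariate model under Assumption~\ref{a1}, and fix $\alpha\in(0,1)$. Let $(\Delta_i,\kappa_i,t_i)$ be any sequence with $\Delta_i\to\infty$, $\kappa_i>0$ and $\Delta_i<t_i\le\infty$, and define $D_i$ by \eqref{eq-DL}. Then
\[
c^*=\liminf_{i\to\infty}\big(D_i-|W_{\Delta_i,t_i}|\big)\in[-\infty,\infty]
\]
is almost surely constant, and
\begin{align*}
\sup_{T\in\cD(\alpha)}\liminf_{i\to\infty}\pi^\circ_T(\Delta_i,\kappa_i,t_i)&=\Phi(c^*),\\
\sup_{T\in\cD(\alpha)}\liminf_{i\to\infty}\pi_T(\Delta_i,\kappa_i,t_i)&=\alpha+(1-\alpha)\Phi(c^*).
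\end{align*}
\end{theorem}

Thus an almost sure limit theorem for the CUSUM process is also an optimality theorem over all procedures. When every change time is represented in the sequence, $c^*$ can be computed.

\begin{corollary}\label{cor}
In Theorem~\ref{thm-scaling}, suppose that $\Delta_i=i$ and $D_i-(2L_{\Delta_i,t_i})^{1/2}\to c\in[-\infty,\infty]$. Then $c^*=c$.
\end{corollary}

Substituting in \eqref{eq-DL} gives the optimal limiting value of $\pi^\circ_T$ in three regimes.
\begin{itemize}
\item \emph{Critical signals.} If $\Delta^{1/2}\kappa/\sigma=(2\log\log\Delta)^{1/2}+c$ and $t=\infty$, the value is $\Phi(c)$.
\item \emph{Just above the threshold.} Let $\Delta\kappa^2/\sigma^2=2R\log\log\Delta$ with $R>1$, and $t=\Delta+\lceil x\Delta\rceil$ with $x>0$. The value is $1$ for $x>1/(R-1)$ and $0$ for $x<1/(R-1)$. The optimal delay is therefore asymptotic to $\Delta/(R-1)$.
\item \emph{A fixed jump.} If $\kappa/\sigma$ is fixed and $t-\Delta=\lceil\sigma^2\kappa^{-2}\{(2\log\Delta)^{1/2}+c\}^2\rceil$, the value is $\Phi(c)$.
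\end{itemize}

\subsection{Connections with offline problems}

\citet{yu} observed that their online rates resemble the offline ones. In the univariate model the agreement extends to the constant: the threshold $2\log\log\Delta$ is that of \citet{verzelen}, with $\Delta$ in place of the sample size.

For the Euclidean class, $\beta(D,L)$ is the power of the level $e^{-L}$ chi-square test at noncentrality $D^2$. When $1\ll L\ll p$, it passes from $0$ to $1$ at $D^2\sim2(pL)^{1/2}$. For $t=\infty$ and fixed $\alpha$, this is $\Delta\kappa^2/\sigma^2\sim2(p\log\log\Delta)^{1/2}$, the analogue of the dense offline threshold of \citet{liu}. For multiple change points, Theorem~\ref{thm-multi} gives a direct comparison: access to future data improves worst-case local power by no more than the remainder $\delta$ allows.

\section{Discussion}\label{sec-disc}

For Gaussian mean changes, designing an online procedure reduces, up to our remainders, to two separate tasks. One is to choose a test for a single Gaussian vector. The other is to divide the false alarm probability among the pairs $(s,t)$.

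The results have limits. The absolute constants in our proofs are large and the remainders decay slowly, so the thresholds are not meant for direct practical use. We make no computational claim; for a general $\cC$, the regions $\cR_k$ are built from nearly minimax tests that may be hard to compute. The comparisons and lower bounds use Gaussian noise with known variance. Finally, Theorem~\ref{thm-complete} compares worst-case powers over a class fixed in advance. We do not know whether one CUSUM rule can match a competitor at every individual jump vector with a remainder free of the dimension.

\appendix

\section{Concentration inequalities}

In both appendices $\sigma=1$, $\xi\sim N(0,I_p)$, and $k_0$ is a sufficiently large absolute integer.

For $0\le a<s<t\le\infty$, let $m_-=s-a$, $m_+=t-s$ and $h=(m_-^{-1}+m_+^{-1})^{-1}$. The associated \emph{contrast} is the unit vector
\[
v=h^{1/2}\big(m_+^{-1}\one_{(s,t]}-m_-^{-1}\one_{(a,s]}\big)\in\ell^2(\mathbb Z),
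\]
where the first term is zero if $t=\infty$. We write $a_v,s_v,t_v,h_v$ for its parameters and put $G_v=\sum_lv(l)X_l$. For finite $t$ we have $G_v=\widehat D_{a,s,t}$.

An \emph{$\eta$-cell} is a set of contrasts that has diameter at most $\eta$ and admits a \emph{core}. A core is a contrast $u$ such that $\|u-v\|_2\le\eta$ and $(a_u,t_u]\subset(a_v,t_v]$ for every member $v$. Any subset of an $\eta$-cell is an $\eta$-cell.

\begin{lemma}\label{lem-geom}
Let $\eta,\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] Let $H>0$ and $K,M\ge1$. The contrasts with $H\le h\le KH$ and with $s$ in a given interval of length $MH$ are covered by at most $CMK^3\eta^{-6}$ $\eta$-cells.
\item[(ii)] The set $\mathcal N(v,\gamma)=\{u:|\langle u,v\rangle|>\gamma\}$ is contained in a set as in (i), with $H=\gamma^2h_v/4$, $K=16\gamma^{-4}$ and $M=128\gamma^{-4}$. Hence it is covered by at most $C\gamma^{-16}\eta^{-6}$ $\eta$-cells.
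\item[(iii)] For each integer $k\ge0$, the contrasts with $a=0$ and $\lfloor L_{s,t}\rfloor=k$ are covered by at most $C\alpha(k+1)e^k\eta^{-6}$ $\eta$-cells.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give each contrast the coordinates $(s/H,H/m_-,H/m_+)$. Since $m_\pm\ge h\ge H$, these lie in a box with sides $M,1,1$. Divide the box into at most $CM\iota^{-3}$ cubes of side $\iota=\eta^2/(784K)$.

For a nonempty cube, form $u$ from the largest $a$ among its members, the smallest $t$, and the $s$ of any member. Each of the two side lengths of $u$ is within $\iota H$ of the corresponding length of some member, or both lengths are infinite. So the side lengths of $u$ are at least $H/2$, and its coordinates are within $3\iota$ of those of every member.

Direct computation gives
\begin{align*}
\big\|m^{-1}\one_{(s,s+m]}-n^{-1}\one_{(s,s+n]}\big\|_2^2&=|m^{-1}-n^{-1}|,\\
\big\|m^{-1}\one_{(s,s+m]}-m^{-1}\one_{(s',s'+m]}\big\|_2^2&\le2|s-s'|/m^2,
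\end{align*}
and likewise for intervals to the left of $s$. Let $v$ be a member, and let $v'$ be another member or $u$. Put $w=h_v^{-1/2}v$ and $w'=h_{v'}^{-1/2}v'$. The two displays give
\[
\|w-w'\|_2\le2(\sqrt3+2\sqrt6)(\iota/H)^{1/2}\le14(\iota/H)^{1/2}.
\]
Therefore $\|v-v'\|_2\le2\|w-w'\|_2/\|w\|_2\le28(K\iota)^{1/2}=\eta$.

(ii) Every contrast satisfies
\[
\|v\|_1\le2h_v^{1/2},\qquad\|v\|_\infty\le h_v^{-1/2},\qquad|v(l)|\le h_v^{1/2}/|l-s_v-\tfrac12|.
\]
The first two bounds give $|\langle u,v\rangle|\le2\min(h_u/h_v,h_v/h_u)^{1/2}$. Hence $H\le h_u\le KH$ on $\mathcal N(v,\gamma)$. Every $l$ is at distance at least $|s_u-s_v|/2$ from one of $s_u+\frac12$ and $s_v+\frac12$. The first and third bounds then give $|\langle u,v\rangle|\le8(h_uh_v)^{1/2}/|s_u-s_v|$. Hence $|s_u-s_v|\le16\gamma^{-2}h_v=MH/2$ on $\mathcal N(v,\gamma)$.

(iii) With $Q=\alpha e^{k+1}$, the condition reads $Q/e\le s\log(es)/h<Q$. Consider $2^j\le s<2^{j+1}$, and put $l_j=1+j\log2$ and $H=2^jl_j/Q$. Then $H\le h\le4eH$, and $s$ lies in an interval of length $(Q/l_j)H$. Since $h\le s$, only indices with $l_j<Q$ occur. Apply (i), and note that $\sum_{j:l_j<Q}Q/l_j\le C(k+1)Q$.
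\end{proof}

\begin{lemma}\label{lem-chain}
Let $p=1$ and let the noise be as in Proposition~\ref{prop-subg}. Suppose that a set $\mathcal U$ of contrasts is covered by at most $N\eta^{-6}$ $\eta$-cells for every $\eta\in(0,1]$. Then, for $x\ge4$,
\[
\PP\Big\{\sup_{v\in\mathcal U}\Big|\sum_lv(l)\xi_l\Big|>x\Big\}\le CNx^{12}e^{-x^2/2}.
\]
\end{lemma}

\begin{proof}
This is a standard chaining argument. We may assume that $\mathcal U$ is finite. For $j\ge0$, let $\eta_j=2^{-j}x^{-2}$ and choose an $\eta_j$-net $\mathcal U_j\subset\mathcal U$ of size at most $N\eta_j^{-6}$. For large $j$ we have $\mathcal U_j=\mathcal U$.

For $j\ge1$, link each point of $\mathcal U_j$ to a point of $\mathcal U_{j-1}$ within distance $\eta_{j-1}$. The probability that the increment along one of these links exceeds $\eta_{j-1}(x+3j)$ in absolute value is at most $2N64^jx^{12}e^{-x^2/2-9j^2/2}$. The allowances sum to
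\[
\sum_{j\ge1}\eta_{j-1}(x+3j)=(2x+12)/x^2\le5/x.
\]
The maximum over $\mathcal U_0$ exceeds $x-5/x$ with probability at most $2e^5Nx^{12}e^{-x^2/2}$. Adding these probabilities proves the lemma.
\end{proof}

For $\rho\in[0,1]$, let $P_\rho\psi(x)=\EE\psi\{\rho x+(1-\rho^2)^{1/2}\xi\}$. The theorem of \citet{nelson} states that, in every dimension,
\begin{equation}\label{eq-nelson}
\|P_\rho\psi\|_{q}\le\|\psi\|_{1+\rho^2(q-1)},\qquad1<q<\infty,
\end{equation}
where the norms refer to the law of $\xi$.

Suppose that $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I_p$, where now $\rho\in[-1,1]$. Let $B,B'$ be sets of Gaussian measure $e^{-k}$. H\"older's inequality and \eqref{eq-nelson} with $q=1+1/|\rho|$ give
\begin{equation}\label{eq-sse}
\PP(\xi\in B,\ \xi'\in B')\le e^{-2k/(1+|\rho|)}\le e^{-2k+2k|\rho|}.
\end{equation}
For $\rho<0$ we first replace $(\xi',B')$ by $(-\xi',-B')$, and the case $\rho=0$ is immediate.

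The next lemma lowers the level of a test by a polynomial factor, at the price of a slightly larger signal.

\begin{lemma}\label{lem-region}
For each integer $k\ge k_0$ there is a Borel set $\cR_k\subset\RR^p$ such that $\PP(\xi\in\cR_k)\le k^{-60}e^{-k}$ and, for all $z>0$,
\[
\PP(\theta+\xi\in\cR_k)\ge\beta(z,k)-2/k\qquad\text{for every }\theta\in\{1+Cr(k)\}z\cC.
\]
For the Euclidean class, $\cR_k$ can be taken to be the complement of a centred ball.
\end{lemma}

\begin{proof}
For $1\le j\le k$, let $z_j=\inf\{z>0:\beta(z,k)>j/k\}$. Considering a single element of $\cC$ shows that $\limsup_{z\downarrow0}\beta(z,k)\le e^{-k}<1/k$, so $z_j>0$. The function $\beta(\cdot,k)$ is nondecreasing. For each finite $z_j$ we can therefore choose a test $\psi_j$ of level $e^{-k}$ whose power exceeds $j/k$ throughout $(1+1/k)z_j\cC$. Put
\[
\rho^2=1-\frac{126\log k}{k},\qquad\cR_k=\bigcup_{j:z_j<\infty}\{P_\rho\psi_j>1/k\}.
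\]
By Markov's inequality, \eqref{eq-nelson} with $q=2$, and $0\le\psi_j\le1$,
\[
\PP(\xi\in\cR_k)\le k\cdot k^2e^{-2k/(1+\rho^2)}\le k^3e^{-k-k(1-\rho^2)/2}=k^{-60}e^{-k}.
\]

Given $z$ with $\beta(z,k)>2/k$, let $j$ be the largest integer with $j/k<\beta(z,k)$. Then $z\ge z_j$. For $\theta\in\rho^{-1}(1+1/k)z\cC$,
\[
\PP(\theta+\xi\in\cR_k)+1/k\ge\EE P_\rho\psi_j(\theta+\xi)=\EE\psi_j(\rho\theta+\xi)\ge j/k\ge\beta(z,k)-1/k.
\]
Also $\rho^{-1}(1+1/k)\le1+Cr(k)$.

For the Euclidean class, replace $\cR_k$ by the complement of a centred ball with the same Gaussian measure. This is a Neyman--Pearson test against the uniform prior on any centred sphere, and its power is a nondecreasing function of $\|\theta\|_2$. So the worst-case power does not decrease.
\end{proof}

\section{Proofs of the main results}

Let $A_t$, $1\le t\le\infty$, be increasing events. They may depend on all the data and on independent randomization. Put $F(t)=\PP_0(A_t)$ and, for each contrast $v$,
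\[
q_v(x)=\PP_0(A_{t_v}\mid G_v=x).
\]
Let $\PP_{\theta,v}$ be the law with means $f_l=v(l)\theta$. Its likelihood ratio with respect to $\PP_0$ is $\exp(\langle\theta,G_v\rangle-\|\theta\|_2^2/2)$. Hence
\begin{equation}\label{eq-suff}
\PP_{\theta,v}(A_{t_v})=\EE q_v(\theta+\xi).
\end{equation}
Under $\PP_{\theta,v}$, the mean is constant on $(a_v,s_v]$ and on $(s_v,t_v]$, with jump $h_v^{-1/2}\theta$. Since $\{T\le t\}$ involves only the first $t$ observations, the contrast $v$ with parameters $(0,\Delta,t)$ satisfies
\begin{equation}\label{eq-embed}
\pi_T(\Delta,\kappa,t)\le\inf_{\theta\in D\cC}\PP_{\theta,v}(T\le t).
\end{equation}

For an integer $k\ge1$, call $v$ \emph{$k$-active} if
\[
\PP\{q_v(\xi)>F(t_v)+1/k\}>e^{-k}.
\]
No contrast is $1$-active, and a $k$-active contrast is also $(k+1)$-active. Define the \emph{index} $k(v)$ as the supremum of the $k$ for which $v$ is not $k$-active. A contrast of finite index $k$ is thus $(k+1)$-active but not $k$-active. The following lemma is the main step.

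\begin{lemma}\label{lem-key}
\leavevmode
\begin{enumerate}
\item[(i)] If $v$ is not $k$-active, then for all $z>0$,
\[
\inf_{\theta\in z\cC}\PP_{\theta,v}(A_{t_v})\le F(t_v)+\{1-F(t_v)\}\beta(z,k)+1/k.
\]
If $k(v)=\infty$, the left side is at most $F(t_v)$.
\item[(ii)] We have $k(v)+1\ge\frac12\log\{1/F(t_v)\}$.
\item[(iii)] Let $\gamma=1/(32k^3)$ and $t\le\infty$. The $k$-active contrasts with $t_v\le t$ are covered by at most $16k^3e^kF(t)$ sets of the form $\mathcal N(v,\gamma)$. For every $\eta\in(0,1]$, they are covered by at most $Ck^{51}e^kF(t)\eta^{-6}$ $\eta$-cells.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The test $\psi=\one\{q_v>F(t_v)+1/k\}$ has level $e^{-k}$, and
\[
q_v\le F(t_v)+\{1-F(t_v)\}\psi+1/k.
\]
Now use \eqref{eq-suff}. If $k(v)=\infty$, then $q_v\le F(t_v)$ almost everywhere.

(ii) If $v$ is $k$-active, then $F(t_v)=\EE q_v(\xi)\ge e^{-k}/k\ge e^{-2k}$.

(iii) Take a finite family of $k$-active contrasts with $t_v\le t$, whose pairwise inner products are at most $\gamma$ in absolute value. Divide it into $2k$ groups, within each of which $F(t_v)$ varies by at most $1/(2k)$. Let $v_1,\ldots,v_m$ be one group, and let $A$ be the largest of the events $A_{t_{v_i}}$.

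Choose $B_i\subset\{q_{v_i}>F(t_{v_i})+1/k\}$ with Gaussian measure exactly $e^{-k}$, and put
\[
Z_i=e^k\one\{G_{v_i}\in B_i\}-1.
\]
Then
\[
\EE_0(\one_AZ_i)=\PP_0(A\mid G_{v_i}\in B_i)-\PP_0(A)\ge F(t_{v_i})+\frac1k-\PP_0(A)\ge\frac1{2k}.
\]
We have $\EE_0Z_i^2\le e^k$. Under $\PP_0$, the vectors $G_{v_i}$ and $G_{v_j}$ have cross-covariance $\langle v_i,v_j\rangle I_p$. So \eqref{eq-sse} gives
\[
\EE_0(Z_iZ_j)\le e^{2k\gamma}-1\le4k\gamma=\frac1{8k^2},\qquad i\ne j.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{m^2}{4k^2}\le\PP_0(A)\,\EE_0\Big(\sum_{i=1}^mZ_i\Big)^2\le F(t)\,me^k+\frac{m^2}{8k^2}.
\]
Thus $m\le8k^2e^kF(t)$, and the whole family has at most $16k^3e^kF(t)$ members.

Take such a family of maximal size. By maximality, the sets $\mathcal N(v,\gamma)$ of its members cover all $k$-active contrasts with $t_v\le t$. The last assertion follows from Lemma~\ref{lem-geom}(ii).
\end{proof}

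The next lemma turns a covering bound into a CUSUM rule.

\begin{lemma}\label{lem-rule}
Assign a label in $\{0,1,\ldots,\infty\}$ to each contrast with $a=0$ and $t<\infty$, and let $\bar F$ be a nondecreasing function. Suppose that, for all finite $k\ge k_0$ and $t$, the contrasts with label $k$ and $t_v\le t$ are covered by at most $Ck^{54}e^k\bar F(t)$ $\eta$-cells, with $\eta=k^{-1/2}$.

Then, for every integer $K\ge k_0$, there is a CUSUM rule such that $\PP_\infty(\that\le t)\le\bar F(t)/K$ for all $t$, and
\[
\pi_{\that}\big(\Delta,\{1+Cr(k)\}\kappa,t\big)\ge\beta(D,k)-2/k\qquad\text{for all }\kappa>0,
\]
whenever the contrast $(0,\Delta,t)$ has label $k\in[K,\infty)$.
\end{lemma}

\begin{proof}
For each finite $k\ge K$, list the contrasts with label $k$ in nondecreasing order of $t_v$. Retain a contrast if it is at distance greater than $k^{-1/2}$ from all those of label $k$ already retained. Give the retained contrasts the region $\cR_k$ of Lemma~\ref{lem-region}, and give all other contrasts the empty region.

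Each cell contains at most one retained contrast of label $k$. Under a constant mean, every CUSUM statistic is $N(0,I_p)$. Hence, for $k_0$ large enough,
\[
\PP_\infty(\that\le t)\le\sum_{k\ge K}Ck^{54}e^k\bar F(t)\,k^{-60}e^{-k}\le\bar F(t)/K.
\]

Let $v$ have parameters $(0,\Delta,t)$ and label $k$. There is a retained $u$ of label $k$ with $t_u\le t$ and $\|u-v\|_2^2\le1/k$, so that $\langle u,v\rangle\ge1-1/(2k)$. If the jump is $\vartheta$, then $f_l-h_v^{1/2}v(l)\vartheta$ is constant on $(0,t]$. Since $u$ is supported in this interval and sums to zero,
\begin{equation}\label{eq-mean}
G_u\sim N\big(h_v^{1/2}\langle u,v\rangle\vartheta,\,I_p\big).
\end{equation}
If $\vartheta\in\{1+Cr(k)\}\kappa\cC$ with $C$ large enough, this mean belongs to the set in Lemma~\ref{lem-region} with $z=D$. That lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-complete}]
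Take $A_t=\{T\le t\}$ and label each contrast by its index. Lemma~\ref{lem-key}(iii), applied with $k+1$, verifies the hypothesis of Lemma~\ref{lem-rule} for $\bar F=F$. Let $\that$ be the resulting rule for $K=k_0$. It has the required form and false alarm bound.

Fix $\Delta<t<\infty$. Let $k$ be the index of $(0,\Delta,t)$, and let $x=\log\{1/F(t)\}$. If $x<2k_0+2$, then $\delta\ge1$ for large $C$ and there is nothing to prove. If $k=\infty$, then \eqref{eq-embed} and Lemma~\ref{lem-key}(i) give $\pi_T\le F(t)\le\delta$.

Otherwise, Lemma~\ref{lem-key}(ii) gives $k\ge x/2-1\ge k_0$. By \eqref{eq-embed} and Lemmas~\ref{lem-key}(i) and~\ref{lem-rule},
\[
\pi_T(\Delta,\kappa,t)\le\beta(D,k)+e^{-x}+1/k\le\pi_{\that}\big(\Delta,\{1+Cr(k)\}\kappa,t\big)+e^{-x}+3/k.
\]
Each of $r(k)$, $e^{-x}$ and $1/k$ is at most $Cr(x)$. Since $\pi_{\that}$ is nondecreasing in $\kappa$, the theorem follows.
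\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Use the labels $\lfloor L_{s,t}\rfloor$. By Lemma~\ref{lem-geom}(iii), Lemma~\ref{lem-rule} applies with $\bar F\equiv\alpha$ and $K=k_0$.

If $L<k_0$, the power bound is trivial for large $C$. Otherwise, put $k=\lfloor L\rfloor$. For finite $t$, the bound follows from $\beta(D,k)\ge\beta(D,L)$. For $t=\infty$, note that $L_{\Delta,t'}\downarrow L$ and $h_{\Delta,t'}\uparrow\Delta$ as $t'\to\infty$. Apply Lemma~\ref{lem-rule} at a finite $t'$ with label $k$ and $h_{\Delta,t'}\ge(1-1/k)\Delta$, and increase $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-subg}]
Let $x_k=\{2k+C_b\log(k+3)\}^{1/2}$. By Lemmas~\ref{lem-geom}(iii) and~\ref{lem-chain}, for $C_b$ large enough,
\begin{equation}\label{eq-envelope}
\PP\big(|W_{s,t}|>b_{s,t}\text{ for some }s<t\le\infty\big)\le C\alpha\sum_{k\ge0}(k+1)x_k^{12}(k+3)^{-C_b/2}\le\alpha.
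\end{equation}
This bounds the probability of a false alarm, both without a change and up to time $\Delta$.

Under Assumption~\ref{a2}, $\widehat D_{\Delta,t}$ is the sum of $W_{\Delta,t}$ and a constant of absolute value at least $D$. A one-sided Chernoff bound gives $\PP(\that>t)\le\exp\{-(D-b_{\Delta,t})_+^2/2\}$.

For the last claim, use level $\alpha/2$ and $t=2\Delta$. Then $D^2=\Delta\kappa^2/2$ and $L=\log\{4\log(e\Delta)/\alpha\}$. So \eqref{eq-loglog} implies $D-b_{\Delta,t}\ge\{2\log(2/\alpha)\}^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-clock}]
Take $A_t=\{T\le t\}$ and the labels $\max\{k(v),K\}$. A contrast with finite label $k$ is still $(k+1)$-active, so Lemma~\ref{lem-rule} applies with $\bar F=F$. Choose $U$ with $\PP(U\le t)=(1-1/K)F(t)$. Then $\PP_\infty(S\le t)\le F(t)$. By independence,
\[
\pi_S\ge\max\big[\pi_{\that},\ F(t)+\{1-F(t)\}\pi_{\that}-1/K\big].
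\]

Our choice of $K$ makes both $4/K$ and the term $Cr(K)$ of Lemma~\ref{lem-rule} at most $\epsilon$. Let $v$ have parameters $(0,\Delta,t)$. If $K\le k(v)\le\infty$, then \eqref{eq-embed} and Lemmas~\ref{lem-key}(i) and~\ref{lem-rule} give
\[
\pi_S(\Delta,(1+\epsilon)\kappa,t)\ge\pi_T(\Delta,\kappa,t)-4/K.
\]
If $k(v)<K$, the left side is at least $\beta(D,K)-2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-multi}]
Take $A_t=\{\mathcal I\ne\emptyset\}$ for all $t$, so that $F\le\alpha$. For each finite $k\ge k_0$, use Lemma~\ref{lem-key}(iii) to partition the contrasts of index $k$ and finite $t_v$ into at most $Ck^{54}e^k\alpha$ $\eta$-cells, with $\eta=k^{-1/2}$. Attach $\cR_k$ to the core of each cell. Define $\cR_{a,s,t}$ as the union of the regions attached to $(a,s,t)$.

With probability at least $1-C\alpha\sum_{k\ge k_0}k^{-6}\ge1-\alpha$, no core $u$ has $\sum_lu(l)\xi_l$ in an attached region. On this event, no interval with constant mean is reported.

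Let $v$ have parameters $(a,s,t)$ and index $k$, and put $z=\kappa h_v^{1/2}$. The laws $\PP_{\theta,v}$, $\theta\in z\cC$, are among those defining $\pi_{\mathcal I}(a,s,t,\kappa)$. For $k_0\le k<\infty$, Lemma~\ref{lem-key}(i) gives
\[
\pi_{\mathcal I}(a,s,t,\kappa)\le\beta(z,k)+\alpha+1/k.
\]
The core $u$ of the cell containing $v$ has $(a_u,t_u]\subset(a,t]$. So \eqref{eq-mean} holds whatever the means outside $(a,t]$, and Lemma~\ref{lem-region} gives
\[
\pi_{\widehat{\mathcal I}}\big(a,s,t,\{1+Cr(k)\}\kappa\big)\ge\beta(z,k)-2/k.
\]
By Lemma~\ref{lem-key}(ii), $k+1\ge\frac12\log(1/\alpha)$, and the claim follows. If $k<k_0$, the same inequality shows that $\delta\ge1$ for large $C$. If $k=\infty$, then $\pi_{\mathcal I}\le\alpha\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Take $A_t=\{T\le t\}$, and let $L_0$ be a large absolute constant. The bound is trivial for $L<L_0$. For $L\ge L_0$, put
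\[
k_\Delta=\lceil L-20\log L\rceil\in[L/2,L].
\]
Let $\mathcal E$ consist of the $\Delta$ with $L\ge L_0$ for which the contrast $(0,\Delta,t(\Delta))$ is $k_\Delta$-active.

\emph{Step 1.} Let $\Delta\notin\mathcal E$, $L\ge L_0$ and $k=k_\Delta$. By \eqref{eq-embed} and Lemma~\ref{lem-key}(i),
\[
\pi_T(\Delta,\kappa,t)\le\alpha+(1-\alpha)\beta(D,k)+1/k.
\]
Since $k+60\log k\ge L$, the region $\cR_k$ defines a test of level $e^{-L}$. Lemma~\ref{lem-region} therefore gives $\beta(D,k)\le\beta(\{1+Cr(k)\}D,L)+2/k$. This proves the stated inequality.

\emph{Step 2.} Select $\Delta_1<\Delta_2<\cdots$ from $\mathcal E$ as follows, writing $h_i$ and $L_i$ for the values at $(\Delta_i,t(\Delta_i))$. Let $\Delta_1=\min\mathcal E$, and let $\Delta_{i+1}$ be the least element of $\mathcal E$ that is at least $\Delta_i+h_i$, if there is one. The intervals $[\Delta_i,\Delta_i+h_i)$ cover $\mathcal E$. Since $h_i\ge1/2$, we have $\lceil h_i\rceil\le2h_i$, and so
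\[
\sum_{\Delta\in\mathcal E}\frac1{\Delta\log(e\Delta)}\le\sum_i\frac{2h_i}{\Delta_i\log(e\Delta_i)}=\frac2\alpha\sum_ie^{-L_i}.
\]

By Lemma~\ref{lem-geom}(ii), the selected contrasts in any one set $\mathcal N(v,\gamma)$ have change times at least $H$ apart, in an interval of length $128\gamma^{-4}H$. There are thus at most $1+128\gamma^{-4}$ of them. By Lemma~\ref{lem-key}(iii), at most $Ck^{15}e^k\alpha$ indices $i$ have $k_{\Delta_i}=k$. Each of them satisfies $L_i\ge k-1+20\log k$. The last display is therefore at most $C\sum_{k\ge L_0/2}k^{-5}$, which is below $1/10$ for large $L_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-scaling}]
Let $v_i$ be the contrast $(0,\Delta_i,t_i)$, and write $W_i=W_{\Delta_i,t_i}$. For $l\le\Delta_i$ we have $|v_i(l)|\le\Delta_i^{-1/2}$. Changing finitely many $\xi_l$ therefore does not change $c^*$. By Kolmogorov's zero--one law, $c^*$ is almost surely constant.

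\emph{Step 1: the values can be approached.} Replace each infinite $t_i$ by a finite deadline so large that $v_i$ and $D_i$ change by at most $1/i$. The resulting changes in $W_i$ tend to zero almost surely, so $c^*$ is unchanged. An earlier deadline can only lower the power. We may thus assume that all $t_i$ are finite.

Let $c<c^*$ be real and let $\epsilon\in(0,\alpha)$. Choose $i_0$ such that
\[
\PP(|W_i|>D_i-c\text{ for some }i\ge i_0)\le\epsilon,
\]
and let $T=\inf\{t_i:i\ge i_0,\ |\widehat D_{\Delta_i,t_i}|>D_i-c\}$. Then $T\in\cD(\epsilon)$. For $i\ge i_0$,
\[
\pi_T(\Delta_i,\kappa_i,t_i)\ge\Phi(c),\qquad\pi_T^\circ(\Delta_i,\kappa_i,t_i)\ge\Phi(c)-\epsilon.
\]
If we also stop at time $1$ with probability $\alpha-\epsilon$, independently of the data, we obtain a member of $\cD(\alpha)$ with power at least $\alpha+(1-\alpha)\Phi(c)-\epsilon$. Let $c\uparrow c^*$ and $\epsilon\downarrow0$. If $c^*=-\infty$, stopping blindly with probability $\alpha$ suffices.

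\emph{Step 2: the values cannot be exceeded.} The Neyman--Pearson lemma and the expansion $\Phi^{-1}(1-e^{-x})=\sqrt{2x}+o(1)$ give
\begin{equation}\label{eq-np}
\beta(z,x)\le\Phi(z-\sqrt{2x})+o(1)\qquad\text{as }x\to\infty,\text{ uniformly in }z.
\end{equation}
Let $T\in\cD(\alpha)$ and $n\ge0$. Take $A_t=\{n<T\le t\}$, and put $\alpha_n=\PP_0(A_\infty)$ and $k_i=k(v_i)$.

By Lemmas~\ref{lem-key}(iii) and~\ref{lem-geom}(ii), $s_v$ is bounded over the contrasts of any given finite index. Hence $k_i\to\infty$. By Lemmas~\ref{lem-key}(iii) and~\ref{lem-chain}, for $k\ge k_0$,
\[
\PP_0\Big\{\sup_{v:k(v)=k}|G_v|>(2k+120\log k)^{1/2}\Big\}\le Ck^{51}e^k\cdot k^6\cdot e^{-k}k^{-60}=Ck^{-3}.
\]
The Borel--Cantelli lemma gives $|W_i|\le\sqrt{2k_i}+o(1)$ almost surely. Therefore
\[
\liminf_{i\to\infty}\big(D_i-\sqrt{2k_i}\big)\le c^*,
\]
where terms with $k_i=\infty$ equal $-\infty$. Lemma~\ref{lem-key}(i) and \eqref{eq-np} now yield
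\[
\liminf_{i\to\infty}\inf_{\theta\in D_i\cC}\PP_{\theta,v_i}(n<T\le t_i)\le\alpha_n+(1-\alpha_n)\Phi(c^*).
\]
Taking $n=0$ and using \eqref{eq-embed} proves the bound for $\pi_T$. For any $n$, the same infimum bounds $\pi_T^\circ(\Delta_i,\kappa_i,t_i)$ from above once $\Delta_i\ge n$. Since $\alpha_n\to0$, this proves the bound for $\pi^\circ_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $L_i=L_{\Delta_i,t_i}$, which tends to infinity. Then $b_{\Delta_i,t_i}-\sqrt{2L_i}\to0$. By \eqref{eq-envelope}, $c^*\ge c$ with positive probability, and hence almost surely.

For the reverse inequality we may assume that $c<\infty$, so that $r(L_i)D_i\to0$. For any $T\in\cD(\alpha)$, infinitely many $\Delta$ lie outside the set $\mathcal E$ of Theorem~\ref{thm-lower}. That theorem and \eqref{eq-np} give
\[
\liminf_{i\to\infty}\pi_T(\Delta_i,\kappa_i,t_i)\le\alpha+(1-\alpha)\Phi(c).
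\]
Theorem~\ref{thm-scaling} then implies $c^*\le c$.
\end{proof}

\end{document}
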